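# Convergence and Nonconvergence Theorems for the Hybrid Method with One Half-Space: A Sharp Curvature Threshold under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid projection method for equilibrium problems and countable families of strict pseudocontractions in the form that keeps only the newest half-space. Assume that the iteration mappings are $\nu$-strongly quasi-nonexpansive and satisfy a linear error bound with constant $\gamma$. Assume also that the solution nearest to the anchor, at distance $R$, lies on a ball of solutions of radius $\rho$. We prove strong convergence when $\rho/R\ge 8/\gamma-4\nu-2$, with a linear rate when the inequality is strict. For all $\nu>0$ and $0<\gamma<2/(1+\nu)$, this threshold is exact in every dimension greater than one. Moreover, at every ratio below it, any prescribed bounded sequence in $\ell^2$ is, up to a geometrically decreasing error, a bounded linear image of the iterates for a suitable single strict pseudocontraction of $\ell^2$.

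## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $0\le\kappa<1$, a mapping $T:C\to C$ is a $\kappa$-strict pseudocontraction when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C. \tag{1.1}$$

Its fixed point set is written $F(T)$. The equilibrium problem for $f:C\times C\to\mathbb R$ asks for a point of

$$\mathrm{EP}(f)=\{z\in C: f(z,y)\ge0\ \ \forall y\in C\}. \tag{1.2}$$

Chen, Shen and Cui [1], building on [2–4], approximate points of $\Omega=\mathrm{EP}(f)\cap\bigcap_nF(T_n)$ for a sequence of strict pseudocontractions $T_n$. The recursion displayed in their Theorem 4.1 starts at $x_1=x_0\in C$ and reads

$$\begin{gathered}
z_n=S_nx_n,\qquad C_{n+1}=\{v\in C:\|z_n-v\|\le\|x_n-v\|\},\\
x_{n+1}=P_{C_{n+1}}x_0 .
\end{gathered}\tag{1.3}$$

Here $P$ denotes the metric projection and, with $J_r$ the resolvent of $f$,

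$$S_n=J_{r_n}\bigl(\alpha_nI+(1-\alpha_n)T_n\bigr). \tag{1.4}$$

The proof in [1] uses $C_{n+1}\subset C_n$, so "$v\in C$" is presumably a misprint for "$v\in C_n$". That reading gives the shrinking projection method of Takahashi, Takeuchi and Kubota [5], and nothing below contradicts it. The displayed recursion nevertheless raises a natural question. The shrinking method stores all the half-spaces, and the methods of Haugazeau [6, 7] and Nakajo and Takahashi [8] store two. How much of the strong convergence theorem survives with only one?

The closest relative of (1.3) that we know is the Hasofer–Lind–Rackwitz–Fiessler iteration of structural reliability [9, 10], which projects a fixed anchor onto the latest linearization of a smooth constraint. It is a familiar consequence of linearization that its local stability depends on curvature times distance. Periodic and chaotic runs were studied numerically by Yang, Li and Cheng [11]. We know of no earlier sharp global criterion for (1.3), whose mappings need not be smooth or come from a potential.

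In this paper we find such a criterion under a linear error bound, a hypothesis familiar from linear convergence theory [12]. Theorem 3.1 proves strong convergence if the nearest solution lies on a sufficiently large ball of solutions. Theorem 4.1 shows that the required radius cannot be reduced, except in dimension one or at one degenerate value of the error bound constant. It also shows that, with any smaller radius and in a suitable space, the method can reproduce any bounded orbit of any Lipschitz mapping.

The examples are obtained by prescribing an orbit and then extending an operator. This device goes back to Genel and Lindenstrauss [13] and is used systematically in [14]. Counterexamples for Mann-type iterations, such as [13] and the recent [15], have weakly convergent orbits. Here no weak cluster point is a solution.

## 2. Preliminaries

The bifunction is subject to the usual conditions:

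(A1) $f(x,x)=0$ on $C$;

(A2) $f(x,y)+f(y,x)\le0$ on $C\times C$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ whenever $x,y,z\in C$;

(A4) every $f(x,\cdot)$ is convex and lower semicontinuous.

We consider (1.3) for general mappings $S_n:C\to H$ and a nonempty closed convex set $\Omega\subset C$. Put $p=P_\Omega x_0$ and assume $R=\|x_0-p\|>0$. Our hypotheses involve three positive constants $\nu,\gamma,\rho$:

(B1) $\|S_nx-v\|^2\le\|x-v\|^2-\nu\|x-S_nx\|^2$ for all $x\in C$, $v\in\Omega$ and $n\ge1$;

(B2) $\|x-S_nx\|\ge\gamma\,d(x,\Omega)$ for all $x\in C$ and $n\ge1$;

(B3) $p$ belongs to a closed ball of $H$ of radius $\rho$ that is contained in $\Omega$.

Condition (B3) bounds the curvature of $\partial\Omega$ at $p$ by $1/\rho$. Condition (B1) is equivalent to

$$\langle S_nx-x,v-x\rangle\ge\frac{1+\nu}{2}\|S_nx-x\|^2 . \tag{2.1}$$

Taking $x=x_0$ and $v=p$, we see that (B1) and (B2) force $\gamma\le2/(1+\nu)$. Hence

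$$\Theta:=\frac8\gamma-4\nu-2\ge2 . \tag{2.2}$$

**Lemma 2.1** (see [16]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ exactly one point $z=J_rx\in C$ satisfies $f(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is firmly nonexpansive and $F(J_r)=\mathrm{EP}(f)$.*

**Lemma 2.2** (see [17, Chapters 21, 23 and 25]). *The following hold for set-valued operators on a Hilbert space.*

1. *A monotone operator with nonempty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. By inversion, the same is true with ranges in place of domains.*
2. *A maximal monotone operator with bounded range has full domain.*
3. *The sum of two maximal monotone operators is maximal monotone if one of them has full domain.*
4. *If $A$ is maximal monotone, then $(I+A)^{-1}$ is everywhere defined, single-valued and firmly nonexpansive.*

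The next three lemmas are used only in Section 4. The first provides an operator that obeys an error bound for a truncated cone, although its large values can be normal to the whole cone.

**Lemma 2.3.** *Let $\varphi$ be a continuous seminorm on a Hilbert space $Z$, let $L<1$ and $\Lambda>0$, and put*

$$K=\{(h,s)\in\mathbb R\oplus Z:h\ge L+\varphi(s)\},\qquad\Omega=\{(h,s)\in K:h\ge1\}.$$

*There is a maximal monotone operator $A$ on $\mathbb R\oplus Z$ with the following properties.*

1. *$A^{-1}0=\Omega$, and $d(v,\Omega)\le\Lambda\|a\|$ whenever $a\in Av$.*
2. *If $\xi\in\partial\varphi(s)$ and $0<1-L-\varphi(s)\le\Lambda\ell$, then $\ell(-1,\xi)\in A(L+\varphi(s),s)$.*

*Proof.* For $v=(h,s)\in K$ write $y=1-h$ and $j=1-L-\varphi(s)$, so that $j\ge y$. Define $A_0v=\{0\}$ on $\Omega$ and

$$A_0v=\{\Lambda^{-1}(-j,y\xi):\xi\in\partial\varphi(s)\},\quad v\in K\setminus\Omega .$$

Let $v\in K\setminus\Omega$, $a\in A_0v$ and $v'\in K$. The subgradient inequality gives

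$$\Lambda\langle a,v-v'\rangle\ge j(y-y')+y(j'-j)=yj'-jy'. \tag{2.3}$$

The last expression is antisymmetric in $v,v'$, so $A_0$ is monotone on $K\setminus\Omega$. If $v'\in\Omega$, that expression is at least $(j-y)(-y')\ge0$. Thus $A_0$ is monotone.

Let $A$ be a maximal monotone extension with domain in $K$. By maximality $A+N_K=A$, where $N_K$ is the normal cone operator. At the point in (2) we have $j=y>0$ and $(-1,\xi)\in N_K(v)$, which proves (2).

Now let $a\in Av$ with $v=(h,s)\notin\Omega$. Monotonicity against $((1+h)/2,s)\in K\setminus\Omega$ shows that the first coordinate of $a$ is at most $-j/\Lambda$. Since $(1,s)\in\Omega$, we get $d(v,\Omega)\le y\le j\le\Lambda\|a\|$. This proves (1). □

**Lemma 2.4.** *Let $\{\xi_n\}$ be a bounded sequence in a Hilbert space $E$ such that, for some $L_0\ge 0$,*

$$\|\xi_{n+1}-\xi_{k+1}\|\le L_0\|\xi_n-\xi_k\|,\quad\forall n,k\ge1. \tag{2.4}$$

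*Put $W=(E\oplus\mathbb R)^{12}$. There are unit vectors $w_n\in W$, a bounded linear mapping $\Pi_0:W\to E$ and a constant $c\in(0,1/12]$ such that, for $n,k\ge2$,*

$$\begin{gathered}
\Pi_0w_n=\xi_n,\qquad\langle w_n,w_{n+1}\rangle=-\tfrac13,\\
Q_{nk}:=-\langle w_{n+1}-w_{k+1},w_n-w_k\rangle\ge c\|w_{n+1}-w_{k+1}\|^2 .
\end{gathered}\tag{2.5}$$

*Proof.* By scaling, assume $\|\xi_n\|\le1/2$. The unit vectors $\hat\xi_n=(\xi_n,(1-\|\xi_n\|^2)^{1/2})$ have nonnegative inner products, and they satisfy (2.4) with constant $2L_0$. Let $U_n\in(E\oplus\mathbb R)^6$ have $\hat\xi_n$ in position $n$ modulo $6$ and zero elsewhere. Set

$$w_n=3^{-1/2}\bigl((-1)^n(U_{n-1}+U_n),\,U_n\bigr).$$

Let $\Pi_0$ be $\sqrt3$ times the sum of the $E$-components in the last six positions. Then $\|w_n\|=1$, the first line of (2.5) holds, and

$$Q_{nk}=\tfrac23+\langle w_{n+1},w_k\rangle+\langle w_{k+1},w_n\rangle .$$

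If $n-k$ is odd, both inner products are nonnegative. If $n-k\equiv\pm2\pmod 6$, one is zero and the other is at least $-1/3$. In these cases $Q_{nk}\ge1/3\ge\|w_{n+1}-w_{k+1}\|^2/12$.

If $n\equiv k\pmod6$, then $Q_{nk}=\|\hat\xi_n-\hat\xi_k\|^2/3$ and

$$\|w_{n+1}-w_{k+1}\|^2=\tfrac13\|\hat\xi_n-\hat\xi_k\|^2+\tfrac23\|\hat\xi_{n+1}-\hat\xi_{k+1}\|^2\le(1+8L_0^2)Q_{nk}.$$

So $c=\min\{1/12,(1+8L_0^2)^{-1}\}$ works. □

**Lemma 2.5.** *Let $w_n$ and $c$ be as in Lemma 2.4. Suppose that positive numbers $t_n,\lambda_n$ $(n\ge2)$ satisfy $t_n\le\omega$, $\eta:=\inf_n\lambda_nt_n>0$, and*

$$\lambda_n\le\frac c2,\qquad\Bigl|\log\frac{\lambda_n}{\lambda_k}\Bigr|\le c\,\Bigl|\log\frac{t_n}{t_k}\Bigr|,\quad\forall n,k\ge2. \tag{2.6}$$

*Put $\zeta_n=t_nw_n$ and $b_n=-\lambda_nt_nw_{n+1}$. There is a maximal monotone operator $D$ on $W$, with full domain, such that $\zeta_n-b_n\in Db_n$ for $n\ge2$ and*

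$$\|y\|\le\min\{\omega,\,4\omega\|b\|/\eta\}\quad\text{whenever }y\in Db. \tag{2.7}$$

*Proof.* Fix $n,k$ with $t_n=e^\theta t_k$ and $\theta\ge0$. Put $X=t_n-t_k$ and $Y=\sqrt{t_nt_k}\,\|w_{n+1}-w_{k+1}\|$. By (2.6), $|\lambda_n-\lambda_k|\le\lambda_n(e^{c\theta}-1)$. By convexity, $e^{c\theta}-1$ is at most both $c(e^\theta-1)$ and $2c(e^{\theta/2}-1)$. Hence

$$t_k|\lambda_n-\lambda_k|\le c\lambda_nX,\qquad\sqrt{t_nt_k}\,|\lambda_n-\lambda_k|\le2c\lambda_nX .$$

In particular, $\lambda_nt_n-\lambda_kt_k$ lies between $(1-c)\lambda_nX$ and $(1+c)\lambda_nX$. Expanding with (2.5), we obtain

$$\begin{aligned}
\langle b_n-b_k,\zeta_n-\zeta_k\rangle
&=\tfrac13(\lambda_nt_n-\lambda_kt_k)X+t_nt_k\bigl[\lambda_nQ_{nk}-(\lambda_n-\lambda_k)\langle w_{k+1}-w_{n+1},w_n\rangle\bigr]\\
&\ge\lambda_n\bigl(\tfrac{1-c}3X^2+cY^2-2cXY\bigr)\\
&\ge\lambda_n\bigl(cX^2+\tfrac c2Y^2\bigr)\\
&\ge(\lambda_nt_n-\lambda_kt_k)^2+\lambda_n\lambda_kY^2=\|b_n-b_k\|^2 .
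\end{aligned}$$

The third line uses $2XY\le2X^2+Y^2/2$ and $c\le1/12$. Thus the pairs $(b_n,\zeta_n-b_n)$ form a monotone set.

We also have $\|\zeta_n-b_n\|\le t_n$ and $\langle\zeta_n-b_n,b_n\rangle=\lambda_nt_n^2(1/3-\lambda_n)\ge\eta t_n/4$. The set therefore remains monotone when all pairs $(b,0)$ with $\|b\|\le\eta/4$ are added. By Lemma 2.2 it has a maximal monotone extension $D$ with full domain and values of norm at most $\omega$. If $\|b\|<\eta/4$ and $y\in Db$, monotonicity against $(b+ty,0)$ for small $t>0$ gives $y=0$. This proves (2.7). □

## 3. Strong Convergence Theorems

**Theorem 3.1.** *Assume (B1)–(B3), and let $\{x_n\}$ be generated by (1.3) from $x_1=x_0\in C$. If $\rho\ge\Theta R$, then $x_n\to P_\Omega x_0$ strongly. If $\rho>\Theta R$, then*

$$\|x_n-P_\Omega x_0\|^2\le\frac{R^2}{\varepsilon}(1-\varepsilon)^{n-1},\qquad\varepsilon=\frac{\gamma(\rho-\Theta R)}{2(\rho+2R)}\in(0,1). \tag{3.1}$$

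*Proof.* After a translation and a dilation, $x_0=0$ and $R=\|p\|=1$. Since $p$ is the point of the ball in (B3) nearest to $0$, that ball has center $kp$, where $k=1+\rho\ge3$. Put $\theta=4/(k+1)\le1$, and define $\varepsilon\ge0$ by the formula in (3.1), also when $\rho=\Theta$. Then

$$\theta k-2=2-\theta,\qquad\frac\gamma2(1+\theta\nu)=\theta+\varepsilon . \tag{3.2}$$

We shall write $x_n=t_nu_n$ with $\|u_n\|=1$, starting from $t_1=0$ and $u_1=p$. Set

$$a_n=1-t_n,\quad b_n=1-\langle u_n,p\rangle,\quad h_n=a_n+t_nb_n,\quad V_n=(1-\theta)a_n+(2-\theta)b_n .$$

First, we show by induction that such a representation exists with

$$0\le t_n<1,\qquad kb_n\le a_n,\qquad V_n\le V_1=1-\theta . \tag{3.3}$$

This holds for $n=1$. Note that the last two inequalities in (3.3) alone imply $(k-2)b_n\le V_n\le1-\theta$, and hence

$$b_n\le\frac{k-3}{(k+1)(k-2)}\le\frac19 . \tag{3.4}$$

The final inequality is equivalent to $(k-5)^2\ge0$.

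Assume (3.3) at $n$. Since $\Omega\subset\{v:\langle v,p\rangle\ge1\}$, condition (B2) gives

$$\delta:=\tfrac12\|z_n-x_n\|\ge\tfrac\gamma2\bigl(1-\langle x_n,p\rangle\bigr)=\tfrac\gamma2h_n>0 . \tag{3.5}$$

Define $u_{n+1}=(z_n-x_n)/(2\delta)$ and $t_{n+1}=\langle x_n,u_{n+1}\rangle+\delta$. Then

$$C_{n+1}=\{v\in C:\langle v,u_{n+1}\rangle\ge t_{n+1}\}.$$

By (2.1), $\langle v,u_{n+1}\rangle\ge t_{n+1}+\nu\delta$ for every $v\in\Omega$. Taking $v=kp-\rho u_{n+1}$ yields

$$a_{n+1}\ge kb_{n+1}+\nu\delta . \tag{3.6}$$

Also, $1-\langle u_n,u_{n+1}\rangle\le\|u_n-p\|^2+\|u_{n+1}-p\|^2=2(b_n+b_{n+1})$, so

$$a_{n+1}\le a_n+2t_n(b_n+b_{n+1})-\delta . \tag{3.7}$$

From (3.2) and (3.5)–(3.7), we have

$$\begin{aligned}
V_{n+1}&=a_{n+1}-\theta(a_{n+1}-kb_{n+1})-2b_{n+1}\\
&\le a_n+2t_nb_n-(1+\theta\nu)\delta\\
&\le a_n+2t_nb_n-(\theta+\varepsilon)h_n\\
&=V_n-(2-\theta)a_nb_n-\varepsilon h_n .
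\end{aligned}\tag{3.8}$$

By (3.6) and (3.8), $t_{n+1}<1$ and the last two inequalities in (3.3) hold at $n+1$. Hence $b_{n+1}\le1/9$. It follows that $\langle u_n,u_{n+1}\rangle\ge5/9$, and so $t_{n+1}>0$.

It remains to identify $x_{n+1}$. The point $k\langle p,u_{n+1}\rangle u_{n+1}$ is within distance $k\sqrt{17}/9<\rho$ of $kp$, so it belongs to $C$. Its norm exceeds $1$, and $0\in C$. By convexity $t_{n+1}u_{n+1}\in C$, and therefore this point is $P_{C_{n+1}}0$. The induction is complete.

Next, (3.3) and (3.8) give $\sum kb_n^2\le\sum a_nb_n<\infty$, so $b_n\to0$. By (3.5) and (3.7),

$$a_{n+1}\le(1-\gamma/2)a_n+2(b_n+b_{n+1}),$$

and hence $a_n\to0$. Since $b_n\le a_n$, we conclude that

$$\|x_n-p\|^2=a_n^2+2t_nb_n\le h_n\longrightarrow0 . \tag{3.9}$$

Lastly, let $\varepsilon>0$. By (3.2) and (3.3), $V_n\le a_n\le h_n$. Thus (3.8) gives both $V_{n+1}\le(1-\varepsilon)V_n$ and $\varepsilon h_n\le V_n$. Together with (3.9), these prove (3.1). □

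**Corollary 3.2.** *Let $T_n:C\to C$ be $\kappa$-strict pseudocontractions and let $f$ satisfy (A1)–(A4). Let $r_n>0$ and $\kappa<\alpha\le\alpha_n<1$. Suppose that $\Omega=\mathrm{EP}(f)\cap\bigcap_nF(T_n)$ is nonempty and that (B2) and (B3) hold for the mappings (1.4). Then the conclusions of Theorem 3.1 hold with $\nu=(\alpha-\kappa)/(1-\kappa)$. If $f=0$, they hold with $\nu=(\alpha-\kappa)/(1-\alpha)$.*

*Proof.* The mappings $J_{r_n}$ and $\alpha_nI+(1-\alpha_n)T_n$ are nonexpansive, so $\Omega$ is closed and convex. Put $\nu'=(\alpha-\kappa)/(1-\alpha)$, $y=\alpha_nx+(1-\alpha_n)T_nx$ and $z=J_{r_n}y$. For $v\in\Omega$, (1.1) and Lemma 2.1 give

$$\|x-v\|^2-\|z-v\|^2\ge\nu'\|x-y\|^2+\|y-z\|^2\ge\frac{\nu'}{1+\nu'}\|x-z\|^2 .$$

This is (B1) with the first value of $\nu$. If $f=0$, then $z=y$, which gives the second. □

*Remark 3.3.* The endpoint $\gamma=2/(1+\nu)$ is degenerate. There (2.1) and (B2) force equality in the Cauchy–Schwarz inequality, so $S_n=I+\gamma(P_\Omega-I)$. The iterates then satisfy $x_{n+1}=x_n+(\gamma/2)(p-x_n)$ and converge without (B3).

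*Remark 3.4.* The proof of Theorem 3.1 uses $\nu>0$ only to ensure $a_{n+1}>0$. If $\nu=0$ and $a_{n+1}=0$, then $x_{n+1}=p$. So the theorem also holds for $\nu=0$, provided that the iteration stops on reaching $p$.

In particular, let $C=H$ and $\Omega=\{\phi\le0\}$ with $\phi$ convex and differentiable, and take $S_nx=x-2\phi(x)\nabla\phi(x)/\|\nabla\phi(x)\|^2$ outside $\Omega$. This is the iteration of [9, 10]. Started at the anchor, it reaches or converges to $p$ whenever $\phi(x)\ge\beta\|\nabla\phi(x)\|\,d(x,\Omega)$ outside $\Omega$ for some $\beta>0$, and (B3) holds with $\rho\ge(4/\beta-2)R$.

## 4. Nonconvergence Theorems

In this section $C=H$, $f=0$, $r_n=1$, $\alpha_n=\alpha$ and $T_n=T$. Fix numbers with

$$0\le\kappa<\alpha<1,\qquad\nu=\frac{\alpha-\kappa}{1-\alpha},\qquad0<\gamma<\frac2{1+\nu},\qquad0<\rho<\Theta R . \tag{4.1}$$

For each $\kappa$, every $\nu>0$ arises in this way. Call $(T,x_0)$ *admissible* if $T:H\to H$ is a $\kappa$-strict pseudocontraction, $d(x_0,F(T))=R$, and (B1)–(B3) hold with $\Omega=F(T)$. Such data satisfy all the hypotheses of [1, Theorem 4.1].

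**Theorem 4.1.** *Assume (4.1).*

1. *In every Hilbert space of dimension at least two there is an admissible pair for which the sequence (1.3) does not converge weakly and has no weak cluster point in $F(T)$.*
2. *Let $\{\xi_n\}$ be a bounded sequence in a Hilbert space $E$ satisfying (2.4). In $H=\mathbb R^2\oplus(E\oplus\mathbb R)^{12}$, the pair in (1) can be chosen so that*

$$\|\Pi x_n-\xi_n\|=O(q^n) \tag{4.2}$$

*for some bounded linear mapping $\Pi:H\to E$ and some $q\in(0,1)$.*

*Proof.* We may take $x_0=0$ and $R=1$. Write $H=\mathbb R\oplus\mathbb R\oplus W$. For (2), take $w_n$, $\Pi_0$ and $c$ from Lemma 2.4. For (1), take $w_n=0$ and $c=1/12$.

Put $\mu=1/(1+\nu)$ and $\beta=\gamma/(2\mu)<1$. Then $\Theta=2+4(\beta^{-1}-1)/\mu$. Since $\rho<\Theta$, we can choose positive $\Lambda,\rho_1,\epsilon$ with

$$\max\{\rho,2\}<\rho_1<2+\frac{4\Lambda}\mu,\qquad1+\Lambda+5\epsilon\le\frac1\beta,\qquad\epsilon<\frac\mu2 . \tag{4.3}$$

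Let $m>0$ be small, put $L=1-\rho_1m^2/2$, and let $0\le\omega_n\le\omega$. These parameters are chosen below. Define $\ell_1=1-\epsilon$, $s_1=0$, $h_2=\mu\ell_1$, $\sigma_2=m$ and, for $n\ge2$,

$$\begin{gathered}
\sigma_{n+1}=\min\Bigl\{m,\frac{h_n\sigma_n}{L-h_n}\Bigr\},\qquad s_n=\frac{(h_n\sigma_n-m(L-h_n))_+}{1+m^2},\qquad\ell_n=L-h_n+ms_n,\\
h_{n+1}=\mu\ell_n+\chi_nh_n,\qquad\chi_n=\frac{1-\sigma_n\sigma_{n+1}-\omega_n\omega_{n+1}/3}{1+\sigma_{n+1}^2+\omega_{n+1}^2}.
\end{gathered}\tag{4.4}$$

We shall arrange that, for all $n\ge2$,

$$0<h_n<L,\qquad1-L-ms_n<\Lambda\ell_n,\qquad\ell_n\sqrt{1+m^2+\omega^2}<1-\frac\mu2 . \tag{4.5}$$

The definitions then give

$$s_n=h_n\sigma_n-\ell_n\sigma_{n+1},\qquad ms_n\le m^2<1-L,\qquad\sigma_{n+1}=m\ \text{ if }s_n>0 . \tag{4.6}$$

The intended orbit is

$$x_1=0,\qquad x_n=h_nd_n,\quad d_n=(1,(-1)^n\sigma_n,\omega_nw_n)\quad(n\ge2). \tag{4.7}$$

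*Step 1: the scalar recursion.* First let $\omega=0$. As $m\to0$ with $n$ fixed, $h_n\to h_n^0$, $\ell_n\to1-h_n^0$ and $\sigma_n/m\to\tau_n$, where

$$1-h_n^0=(1-\mu\ell_1)(1-\mu)^{n-2},\qquad\tau_2=1,\qquad\tau_{n+1}=\min\Bigl\{1,\frac{h_n^0\tau_n}{1-h_n^0}\Bigr\}.$$

Since $\tau_n>0$ and $h_n^0/(1-h_n^0)\to\infty$, the second entry of the minimum exceeds $1$ at some index $N_0-1$. Necessarily $h^0_{N_0-1}>1/2$. For all small $m$, therefore, (4.5) holds for $2\le n\le N_0$, and we have $\sigma_{N_0}=m$ and $h_{N_0}>L/2$.

Whenever $\sigma_n=m$ and $L/2<h_n<L$, we have $\sigma_{n+1}=m$, $s_n=s(h_n)$ and $\ell_n=\ell(h_n)$, where

$$s(h)=\frac{m(2h-L)}{1+m^2},\qquad\ell(h)=\frac L{1+m^2}-\chi h,\qquad\chi=\frac{1-m^2}{1+m^2}.$$

In that case $h_{n+1}=\Phi(h_n)$ with $\Phi(h)=\mu\ell(h)+\chi h$. This is an increasing affine contraction with fixed point

$$h_*=\frac{\mu L}{\mu+(2-\mu)m^2}<L .$$

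Using $\mu\ell(h_*)=(1-\chi)h_*$, we find that as $m\to0$,

$$h_*\to1,\qquad\frac{\ell(h_*)}{m^2}\to\frac2\mu,\qquad\frac{1-L-ms(h_*)}{m^2}\to\frac{\rho_1}2-1<\frac{2\Lambda}\mu . \tag{4.8}$$

The last inequality is where $\rho<\Theta$ is used.

For small $m$, the inequalities (4.5) thus hold at both $h_{N_0}$ and $h_*>h_{N_0}$. They are affine in $h$, so they hold between these points. Hence $h_n$ increases to $h_*$ for $n\ge N_0$, and (4.5) holds for all $n\ge2$.

Fix $m$ so small that, in addition, $\ell(h_*)/h_*<c/2$, $1-L<\Lambda\ell_1$, and the planar vectors $a^0=-\ell_1(1,m)$ and $g^0=-a^0-(L,0)$ satisfy

$$\|g^0\|<2\epsilon,\qquad\langle a^0,g^0\rangle>(1-\mu/2)\|g^0\|. \tag{4.9}$$

This is possible because $a^0\to(-(1-\epsilon),0)$ and $g^0\to(-\epsilon,0)$.

Choose a compact interval $\mathcal I\subset(L/2,L)$ centered at $h_*$ on which (4.5) and $\ell(h)/h<c/2$ hold. Choose $N\ge N_0$ with $h_N$ in its interior. The mapping $\Phi$ sends $\mathcal I$ into its interior, and the first $N$ steps of (4.4) depend continuously on the $\omega_n$. So there are $\bar\omega,\underline\ell>0$ such that, for every choice of $0\le\omega_n\le\omega\le\bar\omega$:

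- (4.5) holds and $h_n,\ell_n\ge\underline\ell$ for all $n\ge2$;
- $\sigma_n=m$, $h_n\in\mathcal I$ and $0<\chi_n-\mu\chi<1-\mu$ for all $n\ge N$.

*Step 2: the third coordinate.* For (1), take $\omega=0$, $D=0$ and $C_2=0$, and go to Step 3. For (2), fix $q$ with $\max\{1-\mu,1-c\}<q<1$ and put

$$\omega_n=\omega e^{M(q^n-1)},\qquad t_n=h_n\omega_n,\qquad\lambda_n=\frac{\ell_n\omega_{n+1}}{t_n}=\frac{\ell_n}{h_n}e^{-M(1-q)q^n},$$

where $M>0$, $0<\omega\le\bar\omega$ and $M\omega^2\le1$. We have $|\omega_{n+1}-\omega_n|\le\omega Mq^n$. Hence, for $n\ge N$, $|\chi_{n+1}-\chi_n|=O(q^n)$ uniformly in $M$ and $\omega$. For these $n$,

$$|h_{n+2}-h_{n+1}|\le(1-\mu)|h_{n+1}-h_n|+|\chi_{n+1}-\chi_n|.$$

Since $q>1-\mu$ and $\underline\ell\le h_n,\ell_n\le1$, there is a constant $C_1$, independent of $M$ and $\omega$, such that

$$\Bigl|\log\frac{h_{n+1}}{h_n}\Bigr|+\Bigl|\log\frac{\ell_{n+1}}{\ell_n}\Bigr|\le C_1q^n,\quad\forall n\ge2. \tag{4.10}$$

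Consequently,

$$\log\frac{t_n}{t_{n+1}}\ge\bigl(M(1-q)-C_1\bigr)q^n,\qquad\Bigl|\log\frac{\lambda_n}{\lambda_{n+1}}\Bigr|\le\bigl(M(1-q)^2+C_1\bigr)q^n .$$

As $1-q<c$, we can fix $M$ so large that $M(1-q)^2+C_1\le c\,(M(1-q)-C_1)$ and $\lambda_n\le c/2$ for $2\le n<N$. For $n\ge N$, the bound $\lambda_n\le c/2$ follows from $h_n\in\mathcal I$. Summing over consecutive indices now gives (2.6).

Moreover, $t_n\le\omega$ and $\lambda_nt_n\ge\underline\ell\,\omega e^{-M}$. Let $D$ be the operator from Lemma 2.5. Then

$$\|y\|\le\min\{\omega,C_2\|b\|\}\quad\text{for }y\in Db, \tag{4.11}$$

where $C_2=4e^M/\underline\ell$ does not depend on $\omega$.

*Step 3: the mapping.* For $n\ge1$ put

$$a_n=-\ell_nd_{n+1},\qquad v_n=(L+ms_n,(-1)^ns_n,0).$$

Let $b_n$ be the third coordinate of $a_n$. For $n\ge2$ this agrees with the notation of Lemma 2.5. Choose $y_1\in Db_1$ and set

$$g=-a_1-v_1-(0,0,y_1).$$

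The planar parts of $a_1$ and $g$ are $a^0$ and $g^0$, and their third coordinates have norm at most $2\omega$. By (4.9), we can take $\omega$ so small that

$$\|g\|<2\epsilon,\qquad\langle a_1,g\rangle>(1-\mu/2)\|g\|,\qquad\omega C_2\le\epsilon,\qquad\rho(m^2+\omega^2)\le\rho_1m^2 . \tag{4.12}$$

Let $\psi:\mathbb R\to[0,1]$ be continuous and nondecreasing, equal to $0$ on $(-\infty,(1-\mu/2)\|g\|]$ and to $1$ at $\langle a_1,g\rangle$. For $a\in H$ with third coordinate $b$, define

$$Ga=\psi(\langle a,g\rangle)g+(0,0,Db).$$

Then $G$ is maximal monotone with full domain, and $G0=\{0\}$. Its first term vanishes when $\|a\|\le1-\mu/2$, so that term always has norm at most $4\epsilon\|a\|$.

Take $A$ and $\Omega$ from Lemma 2.3, with $Z=\mathbb R\oplus W$ and $\varphi(s,\zeta)=m|s|+\omega\|\zeta\|$. Define

$$B=(I+A^{-1}+G)^{-1},\qquad T=I-\frac2{1-\kappa}B . \tag{4.13}$$

By Lemma 2.2, $B$ is firmly nonexpansive on $H$. Hence $T$ is a $\kappa$-strict pseudocontraction, and $F(T)=A^{-1}0=\Omega$. Since $\mu=(1-\alpha)/(1-\kappa)$, we have $S_n=I-2\mu B$.

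*Step 4: admissibility.* Condition (B1) follows as in Corollary 3.2. Clearly $P_\Omega0=(1,0,0)$. On the ball with center $(1+\rho,0,0)$ and radius $\rho$, we have $h\ge1$ and, by (4.12),

$$h-\varphi(s,\zeta)\ge1+\rho-\rho\sqrt{1+m^2+\omega^2}\ge1-\frac{\rho(m^2+\omega^2)}2\ge L .$$

This proves (B3).

For (B2), let $a=Bx$ have third coordinate $b$. Then

$$x=a+v+\psi(\langle a,g\rangle)g+(0,0,y)$$

for some $v\in A^{-1}a$ and $y\in Db$. Note that $\Omega+(\omega\|y\|,0,y)\subset\Omega$. Lemma 2.3(1), (4.11), (4.12) and (4.3) therefore give

$$d(x,\Omega)\le\|a\|+\Lambda\|a\|+4\epsilon\|a\|+\omega\|y\|\le\|a\|/\beta .$$

Thus $\|x-S_nx\|=2\mu\|a\|\ge\gamma\,d(x,\Omega)$ on all of $H$.

*Step 5: the orbit.* We have $a_n=\ell_n(-1,\xi)$ with $\xi=((-1)^n\sigma_{n+1},-\omega_{n+1}w_{n+1})$. By (4.6), $\xi\in\partial\varphi((-1)^ns_n,0)$. Lemma 2.3(2), with (4.5), (4.6) and $1-L<\Lambda\ell_1$, gives $a_n\in Av_n$ for all $n\ge1$.

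For the points (4.7), we have $x_1-a_1-v_1=g+(0,0,y_1)\in Ga_1$. For $n\ge2$, (4.5) gives $\|a_n\|<1-\mu/2$, and (4.4) and (4.6) give

$$x_n-a_n-v_n=(0,0,h_n\omega_nw_n-b_n)\in Ga_n .$$

Hence $Bx_n=a_n$ and $z_n=x_n+2\mu\ell_nd_{n+1}$ for all $n\ge1$.

Since $\chi_n=\langle d_n,d_{n+1}\rangle/\|d_{n+1}\|^2$ for $n\ge2$ and $h_2=\mu\ell_1$, it follows that

$$C_{n+1}=\{v:\langle v,d_{n+1}\rangle\ge h_{n+1}\|d_{n+1}\|^2\}.$$

As $h_{n+1}>0$, the projection of $0$ onto this half-space is $h_{n+1}d_{n+1}$. So (4.7) is the sequence generated by (1.3).

The first coordinate of $x_n$ is always less than $L<1$, so no weak cluster point lies in $\Omega$. For $n\ge N$ the second coordinate is $(-1)^nmh_n$ with $h_n>L/2$, so there is no weak limit. This proves (1).

In (2), (4.10) and the definition of $\omega_n$ show that $t_n=t_\infty+O(q^n)$ for some $t_\infty>0$. Put $\Pi(h,s,\zeta)=\Pi_0\zeta/t_\infty$. Then $\Pi x_n=(t_n/t_\infty)\xi_n$ for $n\ge2$, which proves (4.2). □

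**Corollary 4.2.** *Assume (4.1). For every bounded sequence $\{\eta_n\}$ in $\ell^2$, there are an admissible pair in $\ell^2$, a bounded linear operator $\Pi$ on $\ell^2$ and $q\in(0,1)$ such that the sequence (1.3) satisfies $\|\Pi x_n-\eta_n\|=O(q^n)$.*

*Proof.* In $E=\ell^2(\ell^2)$, the sequence $\xi_n=(\eta_n,\eta_{n+1}/2,\eta_{n+2}/4,\dots)$ is bounded and satisfies (2.4) with $L_0=2$. Apply Theorem 4.1(2) and take the first component. The space $H$ obtained there is isometric to $\ell^2$. □

*Remark 4.3.* Every bounded orbit of a Lipschitz mapping satisfies (2.4). For example, take a dense orbit of $\xi\mapsto4\xi(1-\xi)$ on $[0,1]$. Theorem 4.1 then gives an admissible pair in $\mathbb R^{26}$ for which a linear functional of the iterates has cluster set $[0,1]$. By contrast, the Mann-type scheme of [1, Theorem 3.1] converges linearly for every admissible pair. It is Fejér monotone, and by (B1) and (B2) each step multiplies $d(\cdot,\Omega)^2$ by at most $1-\nu\gamma^2$.

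*Remark 4.4.* Let $\dim H\ge2$, $\nu>0$ and $0<\gamma<2/(1+\nu)$. Theorems 3.1 and 4.1 together show that (1.3) converges for all data satisfying (B1)–(B3) if and only if

$$\frac\rho R\ge\frac8\gamma-4\nu-2 .$$

This sharpness is in terms of $\nu$ and $\gamma$. When a nonzero bifunction and a strict pseudocontraction act together, we do not claim that the threshold in Corollary 3.2 is the best possible function of $\alpha$, $\kappa$ and $\gamma$.
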